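# Multi-context principal components from a few samples per context

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-context principal component analysis (MCPCA) looks for factors of variation shared by subsets of contexts. Its existing guarantee needs many more samples than variables in every context, and weakens as contexts are added. We determine how much data is needed. Take $p$ variables, $k$ contexts and $10\le N\le p$ samples per context. We give a polynomial-time algorithm that finds every shared factor with gap at least $\delta$, as soon as $kN^2\delta^4$ exceeds $p^2$ by a polylogarithmic factor. Its squared error is $O(p^2/(kN^2\delta^4))$, and we prove that no estimator has a better rate. The factors may be non-orthogonal and non-Gaussian, and the covariance of the remaining latent coordinates may change arbitrarily between contexts. When the MCPCA model is exact, the error falls to $O(p/(kN\delta^4))$, and a low-degree lower bound indicates that efficient algorithms still face the same threshold. The governing quantity is the number of pairs of samples that share a context.

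## 1. Introduction

Principal component analysis (PCA) resolves a direction among $p$ variables once the number of samples is of order $p$. Many datasets now come as a large number of small groups, such as cells from one patient or under one perturbation. Wang, Bhate, Pereira, Kileel, Figlerowicz and Seigal [1] introduced MCPCA for such data. It writes the covariance of context $i$ as $\Sigma_i=AB_iA^{\mathsf T}$, with shared factors $A$ and non-negative diagonal loadings $B_i$.

Contexts are often small. The tumor data in [1] have 400 variables and about 350 samples per cancer type, and patients or perturbations with too few cells are discarded. The error bound in [1] is of order $\sqrt{pk/N}$, so it is informative only when $N\gg pk$. It also assumes an exact low-rank model, while the applications extract a few factors from hundreds of variables. This leaves the central question open: when do many contexts reveal a factor that none of them resolves alone?

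We answer it, up to logarithms. For a fixed gap, the threshold is
$$kN^2\asymp p^2 .$$
Thus about $p/\sqrt k$ samples per context suffice, and ten suffice if there are enough contexts. The total sample size $kN\asymp p^2/N$ interpolates between the $p$ samples of PCA and the $p^2$ samples used by efficient independent component analysis [6].

The result joins two lines of work. One is Flury's model in which only some principal components are common to all groups [2–4]. The other recovers shared structure from many small datasets [8, 9]. We compare with both in Section SI-3.

Two independent covariance estimates $S_i,S_i'$ from one context give an unbiased estimate of the map $X\mapsto[\Sigma_i,[\Sigma_i,X]]$. After whitening, these maps annihilate the projector onto a shared factor. The difficulty is that they may also annihilate, exactly or nearly, a space of dimension of order $p^2$. Our algorithm removes the competing directions one scale at a time, using fresh contexts at each scale. This is what allows the rest of the covariance to be arbitrary.

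## 2. Results

### 2.1. A model for shared factors with an arbitrary remainder

We allow
$$\Sigma_i=AB_iA^{\mathsf T}+\Omega_i ,$$
where $A$ has independent columns and the $\Omega_i$ are covariance matrices supported on an unknown complement of its column span. That is, each factor is a latent coordinate that is uncorrelated with the other coordinates in every context.

The *profile* of a factor is its vector of loadings, scaled to have mean one. Factors with the same profile cannot be told apart, so the identifiable object is their span, which we call a *collective subspace*. Its *gap* plays the role of the eigenvalue gap in PCA. In the exact model, it is the root mean square distance to the nearest other profile. We measure error by the mean squared sine of the principal angles, after whitening by the pooled covariance. See Section SI-1.

### 2.2. An efficient algorithm finds every collective subspace

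Put
$$\varepsilon^2=\frac{p^2}{kN^2\delta^4},\qquad \ell=\log(kp).$$
If $\varepsilon\le c\,\ell^{-7}$, Algorithm 1 finds every collective subspace of gap at least $\delta$, with expected error $O(\varepsilon^2)$ (**Theorem SI-4.1**). Every subspace it returns is approximately collective.

The algorithm is not told the number of factors or the dimensions of the subspaces. The data need only be sub-Gaussian. The factors need not be independent, the loadings need not be random, and the condition number of $A$ does not appear.

### 2.3. The rate is optimal

Every estimator has worst-case error at least $c\min(1,\varepsilon^2)$, even for Gaussian data and with unlimited computation (**Theorem SI-2.1**). Hence $\varepsilon^2$ is the minimax rate wherever both theorems apply, and the threshold is sharp up to logarithms.

### 2.4. Exact models have a faster rate and the same threshold

Suppose the MCPCA model is exact and distinct profiles are $\delta$-separated. One further semidefinite program lowers the average error to $O(p/(kN\delta^4))$ (**Theorem SI-4.2**). For fixed $\delta$, this is the rate of PCA on all $kN$ samples.

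In an exact model, exhaustive search can detect a factor once $kN\delta^4\gg p$. Polynomials of degree $o(\varepsilon^{2/3})$ cannot (**Theorem SI-2.2**). So the threshold $kN^2\asymp p^2$ is a statistical limit in general, and there is evidence that it remains a computational limit for exact models.

## 3. Discussion

Small contexts carry usable information about shared factors. In the worst case, a context of size $N\le p$ contributes in proportion to $N^2$.

Two reductions extend the upper bounds. A context with $N>p$ can be cut into contexts of size $p$, which changes no gap and replaces $kN^2$ by about $kNp$. We do not claim the optimal dependence on $\delta$ in that range. If the pooled covariance has rank $r<p$, one works in the span of the centered data and $r$ replaces $p$.

The running time is a large polynomial, the logarithmic exponent is not optimized, and we report no experiments. The guarantees concern a new estimator, not the power method of [1]. Overcomplete models are not covered.

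## 4. Methods

The inputs are the data, $\delta$, and the sub-Gaussian constant $K$ of Section SI-1. The constants $C_0$ (large) and $c_0$ (small) depend only on $K$.

### 4.1. Preprocessing

In each context, pair the samples and take differences divided by $\sqrt2$. This removes the mean. Form five groups of $\lfloor N/10\rfloor$ differences. Let $\hat\Sigma$ be the second moment matrix of the first groups, pooled over contexts. Multiply the other groups by $\hat\Sigma^{-1/2}$, and call their second moment matrices $S_i,S_i',S_i'',S_i'''$.

### 4.2. Sweeps and filters

Order the contexts at random and cut them into blocks of size $n=\lfloor k/(20\ell)\rfloor$. Let $\eta=C_0\ell/(n\delta^2)$. A *sweep* $\hat\Phi$ is the composition, over the contexts of one block, of the maps
$$X\mapsto X-\eta\,[S_i,[S_i',X]].$$

Let $\mathcal S$ be the space of symmetric $p\times p$ matrices, with a Frobenius-orthonormal basis $(E_\alpha)$. For a linear map $\Psi:\mathcal S\to\mathcal S$, put $M(\Psi)=\sum_\alpha\Psi(E_\alpha)^2$.

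Let $J=\lceil2\log_2p\rceil$. The *filter* with linear maps $\Theta_1,\dots,\Theta_J$ and level $m$ starts from $\Psi_0=\mathrm{Id}$ and sets
$$\Psi_s(X)=F_s\,(\Theta_s\Psi_{s-1})(X)\,F_s ,$$
where $F_s$ is the spectral projector of $M(\Theta_s\Psi_{s-1})$ for eigenvalues at most $m_s=2^{J-s}m$. It returns $\Psi_J$.

### 4.3. Refining a candidate

A *density* is a positive semidefinite matrix of trace one. For a density $\rho$, let $\hat\Gamma(\rho)$ be the symmetric part of
$$\frac1k\sum_i\big(S_i-\langle\rho,S_i\rangle I\big)\big(S_i'-\langle\rho,S_i'\rangle I\big).$$
We say $\rho$ *passes* if $\hat\Gamma(\rho)$ has an eigenvalue at most $\delta^2/100$ and none in $(\delta^2/100,\delta^2/2)$. Then $\hat Q(\rho)$ denotes the spectral projector for the lower eigenvalues.

To refine a density $\rho_0$, start with $\rho=\rho_0$. Choose $\Delta_0\in[K,2K)$ with $10\Delta_0/\delta$ a power of two. For $\Delta=\Delta_0,\Delta_0/2,\dots,\delta/10$, let $F$ be the spectral projector of $\hat\Gamma(\rho)$ for eigenvalues at most $4\Delta^2$, and replace $\rho$ by $F\rho_0F/\operatorname{tr}(F\rho_0F)$. Discard the candidate if this trace vanishes.

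If the final $\rho$ passes, put $\rho'=\hat Q(\rho)/\operatorname{tr}\hat Q(\rho)$. If $\rho'$ also passes, record $\hat Q(\rho')$.

### 4.4. The algorithm

**Algorithm 1.** Let $\zeta=c_0/\ell^2$. For each $d=1,\dots,p$, do the following, using a different block for each sweep.

1. Let $\kappa=(d+1)/2$. Run the filter with $J$ sweeps and level $(1+\zeta)\kappa$. Follow its output by one more sweep, obtaining $\Psi'$. Define
$$\mathcal R(X)=\kappa^{-1}\sum_\alpha\Psi'(E_\alpha)\,X\,\Psi'(E_\alpha).$$
2. Run the filter with maps $\mathcal R^{\lceil\ell\rceil}\hat\Phi_s$, for $J$ new sweeps $\hat\Phi_s$, and level $2/d$. Call the output $\Psi$.
3. Repeat $Cp^3\ell$ times: draw a standard Gaussian $G\in\mathcal S$, let $Q'$ project onto the top $d$ eigenvectors of $\Psi(G)$, and refine $Q'/d$.

Keep a maximal set of recorded projectors at mutual operator distance at least $1/2$. Return their ranges, multiplied by $\hat\Sigma^{1/2}$.

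This takes polynomially many arithmetic operations and eigendecompositions.

### 4.5. The exact model

Let the kept projectors be $\hat Q(\rho_j')$, of ranks $d_j$. Put $\hat H_j=\frac1k\sum_i\langle\rho_j',S_i''\rangle S_i'''$ and solve
$$\max\sum_j\langle\hat H_j,R_j\rangle\quad\text{subject to}\quad R_j\succeq0,\quad\sum_jR_j=I,\quad\operatorname{tr}R_j=d_j. \tag{1}$$
Return the span of the top $d_j$ eigenvectors of each $R_j$, multiplied by $\hat\Sigma^{1/2}$.

## References

1. K. Wang, S. Bhate, J. M. Pereira, J. Kileel, M. Figlerowicz, A. Seigal. Multi-context principal component analysis. arXiv:2601.15239, 2026.
2. B. Flury. Common principal components in $k$ groups. *J. Amer. Statist. Assoc.*, 1984.
3. B. Flury. Two generalizations of the common principal component model. *Biometrika*, 1987.
4. B. Wang, X. Luo, Y. Zhao, B. Caffo. Semiparametric partial common principal component analysis for covariance matrices. *Biometrics*, 2021.
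5. D.-T. Pham, J.-F. Cardoso. Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Trans. Signal Process.*, 2001.
6. A. Auddy, M. Yuan. Large-dimensional independent component analysis: statistical optimality and computational tractability. *Ann. Statist.*, 2025.
7. Y. Bi, Y. Guo, J. Cai, X. Li, Z. Li, V. D. Calhoun. From quadratic to linear sample complexity in multi-environment independent component analysis. arXiv:2611.06228, 2026.
8. J. Agterberg. Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483, 2026.
9.	J. Duchi, V. Feldman, L. Hu, K. Talwar. Subspace recovery from heterogeneous data with non-isotropic noise. *NeurIPS*, 2022.
10. T. Maehara, K. Murota. Algorithm for error-controlled simultaneous block-diagonalization of matrices. *SIAM J. Matrix Anal. Appl.*, 2011.
11. H. He, D. Kressner. Randomized joint diagonalization of symmetric matrices. arXiv:2212.07248.
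12. T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.
13. T. Schramm, D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. *COLT*, 2017.
14. E. Oja. Simplified neuron model as a principal component analyzer. *J. Math. Biol.*, 1982.
15. H. Yuen, R. Kennedy, M. Lax. Optimum testing of multiple hypotheses in quantum detection theory. *IEEE Trans. Inform. Theory*, 1975.
16. E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.
17. D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. 2019.
18. J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.
19. J. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 2011.
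20. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
21. C. Davis, W. Kahan. The rotation of eigenvectors by a perturbation III. *SIAM J. Numer. Anal.*, 1970.
22. R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
23. A. Gupta, D. Nagar. *Matrix Variate Distributions*. Chapman & Hall, 2000.
24. Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

## SI-1. Details of the model

### SI-1.1. Collective subspaces

Context $i$ has $N$ identically distributed samples with unknown mean $\mu_i$ and covariance $\Sigma_i$. All samples are independent. The pooled covariance $\bar\Sigma=\frac1k\sum_i\Sigma_i$ is invertible. For a fixed $K\ge2$, each sample $x$ in context $i$ satisfies
$$\mathbb E\exp\langle v,x-\mu_i\rangle\le\exp\big(Kv^{\mathsf T}\bar\Sigma v/2\big)\qquad(v\in\mathbb R^p). \tag{2}$$
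For Gaussian data, this says $\Sigma_i\preceq K\bar\Sigma$.

The whitened covariances $\tilde\Sigma_i=\bar\Sigma^{-1/2}\Sigma_i\bar\Sigma^{-1/2}$ lie between $0$ and $KI$. For $b\in\mathbb R^k$, put
$$|b|^2=\frac1k\sum_ib_i^2,\qquad\Gamma_b=\frac1k\sum_i(\tilde\Sigma_i-b_iI)^2 .$$

**Definition SI-1.1.** A *collective subspace* with profile $b$ is a nonzero subspace $\mathcal V=\bar\Sigma^{1/2}\ker\Gamma_b$. Its *gap* is the square root of the least nonzero eigenvalue of $\Gamma_b$.

After whitening, distinct collective subspaces are orthogonal, so there are at most $p$ of them.

**Proposition SI-1.2.** *In the model of Section 2.1, each column of $A$ lies in the collective subspace with its profile. If all $\Omega_i=0$, the collective subspaces are the spans of columns with equal profiles, and the gap of profile $b$ is the minimum of $|b-b'|$ over the other profiles $b'$.*

*Proof.* Write $\Omega_i=A'W_iA'^{\mathsf T}$ with $[A,A']$ invertible, and use bars for averages over contexts. Then $O=\bar\Sigma^{-1/2}[A,A']\operatorname{diag}(\bar B,\bar W)^{1/2}$ is orthogonal, and
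$$O^{\mathsf T}\tilde\Sigma_iO=\operatorname{diag}\big(\bar B^{-1}B_i,\ \bar W^{-1/2}W_i\bar W^{-1/2}\big).$$
Both claims can be read from this form. ∎

Let $Q_{\mathcal V}$ be the orthogonal projector onto $\bar\Sigma^{-1/2}\mathcal V$. For subspaces of equal dimension $d$, define
$$\operatorname{err}(\hat{\mathcal V},\mathcal V)=\|Q_{\hat{\mathcal V}}-Q_{\mathcal V}\|_F^2/(2d)\in[0,1].$$
The error of a list is the least error of a member of dimension $d$, or $1$ if there is none.

### SI-1.2. Standard inequalities

Constants $C,c>0$ depend only on $K$. We write $Q^\perp=I-Q$, and $\|\cdot\|_1$ for the trace norm. *With high probability* means with failure probability at most $(kp)^{-D}$, for any fixed $D$, after adjusting constants.

- **Matrix Freedman [18].** Suppose a $d_1\times d_2$ matrix martingale starts at zero, has increments of norm at most $R$, and has both predictable quadratic variations of norm at most $w$. Then its norm exceeds $C(\sqrt{wu}+Ru)$ with probability at most $(d_1+d_2)e^{-u}$.
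- **Matrix Chernoff [19].** Suppose matrices $0\preceq D_i\preceq RI$, of size at most $p$, have average $\succeq xI$. Then the average of $w$ of them, drawn without replacement, is $\succeq xI/2$ except with probability $pe^{-wx/(8R)}$.
- **Gaussian series [20].** For symmetric $p\times p$ matrices with $\sum X_\alpha^2\preceq wI$ and independent standard Gaussians $g_\alpha$, we have $\mathbb P(\|\sum g_\alpha X_\alpha\|>u)\le2pe^{-u^2/(2w)}$.
- **Davis–Kahan [21].** Let $H,\hat H$ be symmetric. Suppose a projector $Q$ commutes with $H$, and $H\preceq xI$ on its range. If $F$ is a spectral projector of $\hat H$ for eigenvalues at least $y>x$, then $\|FQ\|\le\|(\hat H-H)Q\|/(y-x)$, in operator or Frobenius norm.

## SI-2. Theoretical limits

### SI-2.1. The minimax lower bound

**Theorem SI-2.1.** *Let $p\ge C$, $1\le N\le p$, $C\log p\le k\le e^{p/2}$ and $0<\delta\le c$. For every estimator returning at most $e^p$ subspaces, there are centered Gaussian contexts satisfying (2) with $K=2$, and a collective line of gap at least $\delta$, on which its expected error is at least $c\min(1,\varepsilon^2)$.*

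*Proof.* Put $q=p-1$, $\nu=\lfloor q/(4\delta^2)\rfloor$ and $\mu=\nu-q-1$. Then $\nu/q$ is large. Let $\Omega=\mu(ZZ^{\mathsf T})^{-1}$, where $Z$ is a standard Gaussian $q\times\nu$ matrix. We use three standard Wishart facts [22, 23]:

- $\mathbb E\Omega=I$ and $\mathbb E(\Omega-I)^2\succeq(q/\nu)I$.
- $\|\Omega-I\|\le C\sqrt{q/\nu}$, both with probability $1-2e^{-q}$ and in $L^8$.
- $\Omega_{11}$ has the law of $\mu/\chi^2_{\mu+2}$. Hence $\|\operatorname{tr}\Omega-q\|_{L^4}\le Cq/\sqrt\nu$.

*The prior.* Given a unit vector $a$, let $\Sigma_i=aa^{\mathsf T}+\Omega_i$, with independent copies of $\Omega$ placed on $a^\perp$. By truncation and matrix Freedman, with probability at least $0.9$,
$$\max_i\|\Omega_i-I\|\le\tfrac14,\qquad\|\bar\Omega-I\|\le0.01\sqrt{q/\nu},\qquad\frac1k\sum_i(\Omega_i-I)^2\succeq\frac{q}{2\nu}I .$$
On this event, (2) holds with $K=2$, and whitening moves each $\Omega_i$ by at most $0.03\sqrt{q/\nu}$. So $\mathbb Ra$ is collective with gap at least $\frac12\sqrt{q/\nu}\ge\delta$. Whitened and Euclidean angles are comparable.

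*The information in one context.* Let $X$ be its $p\times N$ data matrix. Put $y=X^{\mathsf T}a$, and let $W$ be the $q\times N$ matrix of coordinates in $a^\perp$. Then $y$ is standard Gaussian and independent of $W$. Integrating out $\Omega$ gives the density
$$f_a(X)\propto e^{-\|y\|^2/2}\det\big(\mu I+X^{\mathsf T}X-yy^{\mathsf T}\big)^{-(\nu+N)/2},$$
with normalization independent of $a$. Since $\nu+N-\mu=p+N$, the gradient along the sphere is
$$\nabla_a\log f_a=W(\mu I+W^{\mathsf T}W)^{-1}\big((p+N)I-W^{\mathsf T}W\big)y .$$

Conditioning on $\Omega$ shows that, in $L^4$,
$$\|W\|\le C\sqrt p,\qquad\|W^{\mathsf T}W-(\operatorname{tr}\Omega)I\|_F\le CN\sqrt p .$$
Replacing $\operatorname{tr}\Omega$ by $p+N$ adds at most $C\sqrt N(\sqrt p+N)\le CN\sqrt p$. Therefore
$$\mathbb E\|\nabla_a\log f_a\|^2\le C\mu^{-2}p^2N^2\le CN^2\delta^4. \tag{3}$$

*Fano's inequality.* Let $s=\min(1,\varepsilon)$, $\theta\sim\mathcal N(0,s^2I_q/q)$ and $a=(1,\theta)/\sqrt{1+\|\theta\|^2}$. The map $\theta\mapsto a$ is 1-Lipschitz. Given $\theta$, the scores of the $k$ contexts are independent and centered. Apply the Gaussian logarithmic Sobolev inequality to the posterior and average over the data. By (3), the mutual information between $\theta$ and the data is at most
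$$\frac{s^2}{2q}\,k\,CN^2\delta^4\le Cp .$$

Fix a line and a small $t>0$. The set of $\theta$ with $\|\theta\|\le4$ for which $a$ makes an angle at most $ts$ with that line has diameter at most $Cts$. Its prior mass is at most $(Ct)^q$. By Fano's inequality, $\theta$ lies in such a set for some returned line with probability at most
$$\frac{Cp+\log2}{q\log(1/(Ct))-p}\le0.1,$$
for a small absolute $t$. Also $\mathbb P(\|\theta\|>4)\le1/16$. Thus, with probability above $1/2$, the instance is admissible and the error is at least $cs^2$. ∎

For $\Sigma_i=I\pm\delta aa^{\mathsf T}$ with known balanced signs, the left side of (3) is at most $CN\delta^2p$. The same argument gives the lower bound $c\min(1,p/(kN\delta^2))$ for exact models.

### SI-2.2. The computational lower bound

Under $P_0$, all samples are $\mathcal N(0,I)$. Under $P_1$, draw a uniform unit vector $a$ and independent uniform signs $\theta_i$, and give context $i$ the law $\mathcal N(0,I+\delta\theta_iaa^{\mathsf T})$. This is an exact MCPCA model, whose gap is $(1+o(1))\delta$ with probability tending to one as $k\to\infty$.

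**Theorem SI-2.2.** *Let $2\le N\le p$ and $0<\delta\le1/2$.*

1. *If $22D^3\le\varepsilon^2$, every polynomial $f$ of degree at most $D$ in the data satisfies*
$$(\mathbb E_1f-\mathbb E_0f)^2\le22D^3\varepsilon^{-2}\operatorname{Var}_0f .$$
2. *If $kN\delta^4/p\to\infty$, some test distinguishes $P_0$ from $P_1$ with vanishing error.*

*Proof.* (1) Take the likelihood ratios of $\mathcal N(0,I+taa^{\mathsf T})$ and $\mathcal N(0,I+t'a'a'^{\mathsf T})$ against $\mathcal N(0,I)$. Their inner product is $(1-tt'x^2)^{-1/2}$, where $x=\langle a,a'\rangle$. The term in $x^j$ comes from Hermite polynomials of degree $j$.

Hence the degree-$D$ projection of $dP_1/dP_0$ has squared norm equal to the mean, over independent $a,a'$, of the degree-$D$ truncation of $\phi(x)^k$, where
$$\phi(x)=\sum_{m\ge0}\frac{(N/2)(N/2+1)\cdots(N/2+2m-1)}{(2m)!}\,\delta^{4m}x^{4m}.$$
Up to degree $D$, these coefficients are at most those of $\exp(N^2D^2\delta^4x^4)$. Also $\mathbb Ex^{4m}\le(4m/p)^{2m}$. The nonconstant terms therefore sum to at most
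$$\sum_{1\le m\le D/4}\big(16e\,mD^2/\varepsilon^2\big)^m\le22D^3/\varepsilon^2 .$$
The claim follows by Cauchy–Schwarz.

(2) Let $X_i$ be the $p\times N$ data matrices, and put $T(u)=\sum_i\|X_i^{\mathsf T}u\|$. Let $c_N\asymp\sqrt N$ be the mean length of a standard Gaussian in $\mathbb R^N$. Gordon's inequality [24] states that $\mathbb E\min_{\|u\|=1}\|Gu\|_*\ge\mathbb E\|Ge_1\|_*-L\sqrt p$, for a standard Gaussian matrix $G$ with $p$ columns and an $L$-Lipschitz norm. With $L=\sqrt k$ and Gaussian concentration, it gives
$$\min_uT(u)\ge kc_N-O_P(\sqrt{kp})\quad\text{under }P_0 .$$
Under $P_1$, $T(a)$ has mean at most $kc_N(1-\delta^2/8)$ and variance $O(kN)$. The two ranges separate when $kN\delta^4\gg p$. ∎

In the range of part 2, efficient estimation would give efficient testing. Run the estimator on half of the contexts, and minimize $T$ over its list on the other half. A line with squared cosine at least $1/2$ to $a$ suffices.

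## SI-3. Comparison to prior work

**Common principal components.** Flury [2, 3] studies orthogonal components for a fixed number of large groups. Wang, Luo, Zhao and Caffo [4] prove consistency for partially common components, including as the number of matrices grows. We obtain the dependence on dimension, and allow non-orthogonal factors and repeated profiles.

**MCPCA.** The theorem in [1] assumes an exact Gaussian model with nearly orthogonal factors and loadings. It bounds one minus the cosine by order $\sqrt{pk/N}$, although the simulations there decay like $1/N$. For a fixed gap, Theorem SI-4.2 gives $p/(kN)$.

**Source separation.** Separating sources by changes in variance is classical [5]. Auddy and Yuan [6] find linear statistical and quadratic computational sample sizes for independent non-Gaussian sources. Bi et al. [7] relate the sample complexity with several environments to the geometry of the profiles, and leave uniform rates for a growing number of environments open.

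**Shared subspaces.** Duchi et al. [9] use products of distinct samples from one user to cancel unknown noise, as we do. Agterberg [8] gives statistical and computational limits for the common span of noisy low-rank matrices. Both estimate a span, whereas we must split the space according to profiles.

**Algorithms.** The double commutator is used for simultaneous block diagonalization by Maehara and Murota [10]. Their method and that of [11] start from accurate matrices, while ours have operator norm error of order $p/N\ge1$. The sweep is a stochastic iteration in the style of Oja [14]. Rounding by a random Gaussian contraction, after a spectral truncation, follows [12, 13]. The new ingredients are the multiscale filter and the map $\mathcal R$. Program (1) is a variant of the measurement problem in [15]. The lower bounds use the methods of [16, 17].

## SI-4. Error analysis

Throughout, $10\le N\le p$, $0<\delta\le1$ and $\varepsilon\le c\,\ell^{-7}$. This $c$ is chosen after $C_0$ and $c_0$.

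**Theorem SI-4.1.** *Algorithm 1 returns at most $Cp^4\ell$ subspaces. With probability at least $1-(kp)^{-2}$, the following hold.*

1. *For every collective subspace $\mathcal V$ of gap at least $\delta$, exactly one returned subspace satisfies $\|Q_{\hat{\mathcal V}}-Q_{\mathcal V}\|\le C\varepsilon\sqrt\ell$.*
2. *Every returned subspace satisfies $\|Q_{\hat{\mathcal V}}\Gamma_\beta Q_{\hat{\mathcal V}}\|\le\delta^2/50$ for some $\beta\in\mathbb R^k$.*

*Moreover, for each such $\mathcal V$, the expected error of the list is at most $C\varepsilon^2$.*

**Theorem SI-4.2.** *Suppose the collective subspaces $\mathcal V_j$ span $\mathbb R^p$, and all have gap at least $\delta$. Let $d_j=\dim\mathcal V_j$ and $p_*=p-\max_jd_j\ge1$. Then, with high probability, Algorithm 1 returns exactly one subspace for each $\mathcal V_j$ and no others. The output of (1) satisfies*
$$\mathbb E\,\frac1{p_*}\sum_jd_j\operatorname{err}(\hat{\mathcal V}_j,\mathcal V_j)\le\frac{Cp}{kN\delta^4}.$$

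Fix a collective subspace of dimension $d$, profile $b$ and gap at least $\delta$, with whitened projector $Q$. We analyze the pass of the algorithm with this $d$.

### SI-4.1. Whitening

Put $\lambda=p/N\ge1$, so that $\varepsilon=\lambda/(\delta^2\sqrt k)$. After multiplication by $\hat\Sigma^{-1/2}$, the pooled covariance is $T^2$ for a positive definite $T$. The context covariances are $T\tilde\Sigma_iT$, after a rotation of the whitened coordinates that we suppress.

Let $\gamma=C\|T-I\|+1/k$. The usual net and Bernstein bound for sub-Gaussian sample covariances [22] gives, with high probability,
$$\gamma\le C\sqrt{\ell\lambda/k}\le C\sqrt\ell\,\varepsilon\delta^2 .$$
The integral of $\gamma^2$ over this event is at most $C\lambda/k$. Condition on the first groups and on this event.

The same bound gives $\|S_i\|\le C\ell\lambda$ with high probability. For the analysis, set $S_i$ to zero when this fails, and do likewise for the other three matrices. For a preprocessed sample $z$, (2) gives $\mathbb E[\|z\|^2zz^{\mathsf T}]\preceq CpI$. So the matrices are independent, and each satisfies
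$$\|\mathbb ES_i-\tilde\Sigma_i\|\le\gamma,\qquad\|\mathbb ES_i^2\|\le C\lambda,\qquad\|S_i\|\le C\ell\lambda. \tag{4}$$

Converting a computed projector of rank $d$ to exactly whitened coordinates changes it by a matrix of norm at most $C\gamma$ and rank at most $2\min(d,p-d)$. This is within all the claimed bounds, so it suffices to compare computed projectors with $Q$.

### SI-4.2. Sweeps

For a linear map $\Psi$ from $\mathcal S$ to $p\times p$ matrices, we use two norms:

- $\|\Psi\|$ is the operator norm of the matrix with columns $\operatorname{vec}\Psi(E_\alpha)$.
- $\sigma(\Psi)$ is the operator norm of the vertical stack of the $\Psi(E_\alpha)$. For symmetric values, $\sigma(\Psi)^2=\|M(\Psi)\|$.

Following $\Psi$ by $X\mapsto UXV$ multiplies either norm by at most $\|U\|\|V\|$. So averages of unitary conjugations are contractions for both. For $\Psi_1,\Psi_2:\mathcal S\to\mathcal S$, the operator Cauchy–Schwarz inequality shows that
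$$X\mapsto\sum_\alpha\Psi_1(E_\alpha)X\Psi_2(E_\alpha)\quad\text{multiplies either norm by at most }\sigma(\Psi_1)\sigma(\Psi_2). \tag{5}$$

Let $\mathcal U_1=Q\mathcal SQ$ and $\mathcal U_2=\mathbb RQ$. Put $\kappa_1=(d+1)/2$ and $\kappa_2=1/d$. The squares of an orthonormal basis of $\mathcal U_j$ sum to $\kappa_jQ$. By the singular value decomposition,
$$\sigma(\Psi)^2\le\kappa_j\|\Psi\|^2\quad\text{if $\Psi$ takes values in }\mathcal U_j. \tag{6}$$

**Definition SI-4.3.** A linear map $\Theta:\mathcal S\to\mathcal S$ is an *$\omega$-step* for $(\Psi,\mathcal U)$ if:

- (a) $\|\Theta\|\le1+\omega$;
- (b) $\|\Theta U-U\|_F\le\omega\|U\|_F$ for $U\in\mathcal U$;
- (c) some $\Psi^\circ$ with values in $\mathcal U\oplus Q^\perp\mathcal SQ^\perp$ has both norms at most those of $\Psi$, and $\sigma(\Theta\Psi-\Psi^\circ)\le\omega\,\sigma(\Psi)$.

**Lemma SI-4.4.** *Let $\Psi$ depend only on the ordering and on earlier blocks. With high probability, a sweep is an $\omega_1$-step for $(\Psi,\mathcal U_1)$, where $\omega_1=C\ell^2\varepsilon$. One may take $Q\Psi^\circ(\cdot)Q=Q\Psi(\cdot)Q$.*

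*Proof.* Number the contexts of the block $1,\dots,n$, and first condition on the ordering. Put
$$L_iX=[\tilde\Sigma_i,[\tilde\Sigma_i,X]],\qquad\hat L_iX=[S_i,[S_i',X]],\qquad\Phi_{m,j}=e^{-\eta L_m}\cdots e^{-\eta L_{j+1}},$$
and $\Phi=\Phi_{n,0}$. The map $e^{-\eta L_i}$ is the average of conjugation by $\exp(\sqrt{-1}\,g\tilde\Sigma_i)$ over $g\sim\mathcal N(0,2\eta)$. So each $\Phi_{m,j}$ is an average of unitary conjugations.

*The sweep is close to $\Phi$.* Fix either norm, and scale $\Psi$ to have norm one. Let $\Psi^{(j)}$ be its image after $j$ contexts. Then
$$\Psi^{(m)}-\Phi_{m,0}\Psi=-\eta\sum_{j\le m}\Phi_{m,j}(\hat L_j-\mathbb E\hat L_j)\Psi^{(j-1)}+\sum_{j\le m}\Phi_{m,j}\big(\mathrm{Id}-\eta\,\mathbb E\hat L_j-e^{-\eta L_j}\big)\Psi^{(j-1)}.$$
Stop both sums when the norm of $\Psi^{(j-1)}$ first exceeds $2$. By (4), the second sum has norm at most $Cn(\eta\gamma+\eta^2)$. For fixed $m$, the first is a matrix martingale with increments of norm at most $C\eta\ell^2\lambda^2$.

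To bound its variations, use the norm
$$V(W)=\max\big(\|\mathbb EWW^*\|,\|\mathbb EW^*W\|\big)^{1/2}$$
on random matrices. It is unchanged by fixed unitary factors, so $\Phi_{m,j}$ does not increase it. Multiplying $W$ on either side by an independent symmetric matrix $S$, possibly tensored with an identity, multiplies $V$ by at most $\|\mathbb ES^2\|^{1/2}$. Apply this to $S_j'$ and then to $S_j$, conditionally on the past. Each increment has $V\le C\eta\lambda$.

Matrix Freedman now bounds the two sums together, for all $m$, by
$$C\big(\eta\lambda\sqrt{n\ell}+\eta\ell^3\lambda^2+n\eta\gamma+n\eta^2\big)\le C\big(\ell^2\varepsilon+\ell^5\varepsilon^2\big)\le C\ell^2\varepsilon .$$
This is less than one, so by induction the stopping never occurs. Applying the result to $\mathrm{Id}$ and to $\Psi$ gives
$$\|\hat\Phi-\Phi\|\le C\ell^2\varepsilon,\qquad\sigma(\hat\Phi\Psi-\Phi\Psi)\le C\ell^2\varepsilon\,\sigma(\Psi). \tag{7}$$
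Since $\Phi$ fixes $\mathcal U_1$, properties (a) and (b) follow.

*The map $\Phi$ removes off-diagonal blocks.* It preserves the block decomposition given by $Q$. On $Q^\perp XQ$ it acts by left multiplication by $e^{-\eta D_n}\cdots e^{-\eta D_1}$, where $D_i=(\tilde\Sigma_i-b_iI)^2\preceq K^2I$.

Cut the block into windows of $w=\lceil1/\eta\rceil$ contexts. We have $w\delta^2\ge ck\delta^4/\ell^2\ge C\ell$. By matrix Chernoff, with high probability over the ordering, $\eta\sum D_i\succeq\delta^2Q^\perp/2$ in every full window.

In one window, let $v_0=Q^\perp v_0$ and $v_i=e^{-\eta D_i}v_{i-1}$. Put $h=\eta\sum_i\|D_i^{1/2}v_{i-1}\|^2$. Since $\eta K^2\le1/2$ and $\eta w\le2$,
$$\|v_0\|^2-\|v_w\|^2\ge h,\qquad\|v_i-v_0\|^2\le2K^2h .$$
Consequently
$$\tfrac12\delta^2\|v_0\|^2\le\eta\sum_i\|D_i^{1/2}v_0\|^2\le(2+8K^4)h .$$
Each window therefore contracts by $1-c\delta^2$. There are at least $C_0\ell/(2\delta^2)-1$ windows. For $C_0$ large, the whole product has norm at most $k^{-1/2}\le\varepsilon$ on the range of $Q^\perp$.

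Let $\Psi^\circ$ be the block-diagonal part of $\Phi\Psi$. Taking this part is an average of two orthogonal conjugations, and $\sigma(\Phi\Psi-\Psi^\circ)\le2\varepsilon\,\sigma(\Psi)$. With (7), this proves (c). ∎

### SI-4.3. Filters

**Lemma SI-4.5.** *Fix $j\in\{1,2\}$, and let $0<z\le1$ and $\omega\ell\le cz$. Run the filter at level $(1+z)\kappa_j$. If each $\Theta_s$ is an $\omega$-step for $(\Psi_{s-1},\mathcal U_j)$, then*
$$\sigma(\Psi_J)^2\le(1+z)\kappa_j,\qquad\|\Psi_J\|\le1+C\omega\ell,\qquad\|(\Psi_J-\mathrm{Id})|_{\mathcal U_j}\|\le C\omega\ell/z .$$

*Proof.* We have $\sigma(\Psi_0)^2=(p+1)/2\le m_0$, and
$$M(\Psi_s)\preceq F_sM(\Theta_s\Psi_{s-1})F_s\preceq m_sI .$$
Also $\|\Psi_s\|\le(1+\omega)^s$. This gives the first two bounds.

At step $s$, take $\Psi^\circ$ from (c). Then
$$\|M(\Theta_s\Psi_{s-1})-M(\Psi^\circ)\|\le3\omega m_{s-1}=6\omega m_s .$$
The matrix $M(\Psi^\circ)$ commutes with $Q$. By (6), on the range of $Q$ it is at most
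$$\kappa_j\|\Psi_{s-1}\|^2\le(1+z/2)\kappa_j\le(1-z/4)m_s .$$
Davis–Kahan gives $\|(I-F_s)Q\|\le24\omega/z$. Together with (b), this shows that step $s$ moves a unit element of $\mathcal U_j$ by at most $C\omega/z$. Later steps enlarge that error by at most $(1+\omega)^J\le2$. Sum over the $J\le C\ell$ steps. ∎

The first filter cannot go below level $\kappa_1$ without damaging $\mathcal U_1$. The map $\mathcal R$ contracts the traceless part of $\mathcal U_1$, which lets the second filter continue to level $2/d$.

**Lemma SI-4.6.** *With high probability, the map $\Psi$ in step 2 of Algorithm 1 satisfies*
$$\sigma(\Psi)^2\le2/d,\qquad\|\Psi(Q)-Q\|_F\le\sqrt d/800 .$$

*Proof.* Apply Lemmas SI-4.4 and SI-4.5 to the first filter, with $z=\zeta$. The assumption on $\varepsilon$ gives $C\omega_1\ell/\zeta\le\zeta$. After the extra sweep, there is a block-diagonal $\Psi^\circ$ with
$$\sigma(\Psi'-\Psi^\circ)\le\zeta\sqrt{\kappa_1},\qquad\sigma(\Psi^\circ)^2\le(1+\zeta)\kappa_1 .$$
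Its $Q$-block is a map $\mathcal S\to\mathcal U_1$ of norm at most $1+\zeta$, within $\zeta$ of the identity on $\mathcal U_1$. So its singular values lie in $[1-\zeta,1+\zeta]$.

Replace these singular values by $1$, and divide the other block by $\sqrt{1+\zeta}$. By (6), the result $\Psi^\sharp$ satisfies
$$\sigma(\Psi^\sharp)^2\le\kappa_1,\qquad\sigma(\Psi'-\Psi^\sharp)\le C\zeta\sqrt{\kappa_1}.$$
Define $\mathcal R^\sharp$ from $\Psi^\sharp$ as $\mathcal R$ is defined from $\Psi'$. By (5), $\mathcal R^\sharp$ contracts both norms, and $\mathcal R-\mathcal R^\sharp$ multiplies them by at most $C\zeta$. For $h=\lceil\ell\rceil$, it follows that $\mathcal R^h-(\mathcal R^\sharp)^h$ multiplies them by at most $C\zeta\ell$.

The map $\mathcal R^\sharp$ preserves both diagonal blocks. The $Q$-blocks of the $\Psi^\sharp(E_\alpha)$ form a Parseval frame of $\mathcal U_1$. Computing in the standard basis therefore gives
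$$\mathcal R^\sharp(X)=\frac{X+\operatorname{tr}(X)\,Q}{d+1}\qquad(X\in\mathcal U_1).$$
Let $\mathcal E$ average over conjugation by the orthogonal group of the range of $Q$. On block-diagonal matrices, $\mathcal E$ replaces the $Q$-block by a multiple of $Q$, and
$$(\mathrm{Id}-\mathcal E)(\mathcal R^\sharp)^h=(d+1)^{-h}(\mathrm{Id}-\mathcal E),\qquad(d+1)^{-h}\le k^{-1/2}\le\zeta .$$

Now consider step $s$ of the second filter. Let $\Psi^\circ_s$ be the map that Lemma SI-4.4 gives for its sweep. Using $\mathcal E(\mathcal R^\sharp)^h\Psi^\circ_s$ in (c), we see that $\mathcal R^h\hat\Phi_s$ is a $C\zeta\ell$-step for $\mathcal U_2$. Lemma SI-4.5 with $z=1$ gives relative error $C\zeta\ell^2=Cc_0$ on $\mathcal U_2$. Choose $c_0$ small. ∎

**Lemma SI-4.7.** *With high probability, some candidate $\rho_0=Q'/d$ in step 3 has $\langle\rho_0,Q^\perp\rangle\le1/400$.*

*Proof.* Write $G=gQ/\sqrt d+G'$, with $g$ standard Gaussian and independent of $G'$. Then $\mathbb E\Psi(G')^2\preceq(2/d)I$. By the Gaussian series bound and Markov's inequality, with probability at least $1/2$,
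$$\sqrt d\,\|\Psi(G')\|\le2\sqrt{\log(8p)},\qquad\|\Psi(G')Q\|_F\le3 .$$
Independently, $g\ge\max(2.2\sqrt{\log(8p)},\,4800)$ with probability at least $cp^{-3}$. On these events,
$$Y:=\sqrt d\,\Psi(G)/g=Q+Q^\perp ZQ^\perp+W,\qquad\|Z\|\le\tfrac{10}{11},\quad\|W\|_F\le\sqrt d/400 .$$
Put $x=\langle Q',Q^\perp\rangle=\|Q'-Q\|_F^2/2$. Since $Q'$ maximizes $\langle Y,\cdot\rangle$ over projectors of rank $d$,
$$0\le\langle Y,Q'-Q\rangle\le-x/11+\|W\|_F\sqrt{2x}.$$
So $x\le242\|W\|_F^2\le d/400$. Repetition gives the claim. ∎

### SI-4.4. Refinement

For a density $\rho$, put $\beta(\rho)_i=\langle\rho,\tilde\Sigma_i\rangle$ and $Z(\rho)=\hat\Gamma(\rho)-\Gamma_{\beta(\rho)}$.

By (4) and matrix Freedman, the averages of $S_i\otimes S_i'$ and $S_iS_i'$ are within
$$C\big(\lambda\sqrt{\ell/k}+\ell^3\lambda^2/k+\gamma\big)$$
of those of $\tilde\Sigma_i\otimes\tilde\Sigma_i$ and $\tilde\Sigma_i^2$, with high probability. Every term of $\hat\Gamma(\rho)$ that involves $\rho$ is a contraction of the first average against $\rho$. Hence, with $\tau=C\sqrt\ell\,\varepsilon\delta^2$, all densities satisfy
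$$\|Z(\rho)\|\le\tau,\qquad\|Z(\rho)-Z(\rho')\|\le\tau\|\rho-\rho'\|_1. \tag{8}$$
The ratio $\tau/\delta^2$ is as small a constant as we wish.

For any $\beta$, the matrix $\Gamma_\beta$ commutes with $Q$. By the triangle inequality,
$$\Gamma_\beta Q=|\beta-b|^2Q,\qquad Q^\perp\Gamma_\beta Q^\perp\succeq(\delta-|\beta-b|)_+^2\,Q^\perp,\qquad\Gamma_b\preceq2\Gamma_\beta+2|\beta-b|^2I. \tag{9}$$
Since $\tilde\Sigma_i-b_iI=Q^\perp(\tilde\Sigma_i-b_iI)$, Cauchy–Schwarz gives
$$|\beta(\rho)-b|^2\le\langle\rho,Q^\perp\rangle\langle\rho,\Gamma_b\rangle,\qquad|\beta(\rho)-\beta|^2\le\langle\rho,\Gamma_\beta\rangle. \tag{10}$$

**Lemma SI-4.8.** *Assume (8). Every recorded projector $\hat Q$ either satisfies $\|\hat QQ\|\le C\tau/\delta^2$, or satisfies*
$$\|\hat Q-Q\|\le\frac{C\tau}{\delta^2},\qquad\|\hat Q-Q\|_F\le\frac{C}{\delta^2}\|Z(Q/d)Q\|_F+\frac{C\sqrt d\,\tau^2}{\delta^4}. \tag{11}$$
*A candidate with $\langle\rho_0,Q^\perp\rangle\le1/400$ produces a recorded projector satisfying (11).*

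*Proof.* Suppose $\rho$ passes. By (8) and (9), $|\beta(\rho)-b|^2$ is within $\tau$ of an eigenvalue of $\hat\Gamma(\rho)$. So there are two cases, and Davis–Kahan applies in each:

- $|\beta(\rho)-b|\ge2\delta/3$, and $\|\hat Q(\rho)Q\|\le C\tau/\delta^2$;
- $|\beta(\rho)-b|\le\delta/9$, the projector $\hat Q(\rho)$ has rank $d$, and $\|\hat Q(\rho)-Q\|\le C\tau/\delta^2$.

For $\rho'=\hat Q(\rho)/\operatorname{tr}\hat Q(\rho)$, (10) gives $|\beta(\rho')-\beta(\rho)|\le\delta/9$. So if $\rho'$ passes, it is in the same case as $\rho$.

In the second case, $\|\rho'-Q/d\|_1\le C\tau/\delta^2$. Also (9) and (10) give $|\beta(\rho')-b|\le C\tau/\delta\le\delta/20$, so $\rho'$ does pass. The Frobenius form of Davis–Kahan gives
$$\|\hat Q(\rho')-Q\|_F\le C\delta^{-2}\|Z(\rho')Q\|_F ,$$
and (11) follows from (8).

For the last claim, we show that $|\beta(\rho)-b|\le\Delta$ at the start of each iteration. This holds initially, because all coordinates of both vectors lie in $[0,K]$. Given it, Davis–Kahan yields $\|(I-F)Q\|\le\tau/(3\Delta^2)\le0.01$. Since $\|Q^\perp\rho_0^{1/2}\|_F\le0.05$,
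$$\|Q^\perp F\rho_0^{1/2}\|_F\le0.06,\qquad\|F\rho_0^{1/2}\|_F\ge0.94 .$$
The new density $\rho_+$ thus has $\langle\rho_+,Q^\perp\rangle\le1/200$. It also has $\langle\rho_+,\Gamma_{\beta(\rho)}\rangle\le5\Delta^2$, so $\langle\rho_+,\Gamma_b\rangle\le12\Delta^2$ by (9). Now (10) gives $|\beta(\rho_+)-b|\le\Delta/2$.

At the end, $|\beta(\rho)-b|\le\delta/20$. So $\rho$ passes and is in the second case. ∎

*Proof of Theorem SI-4.1.* Take a union bound over the blocks and the at most $p$ collective subspaces. By Lemmas SI-4.7 and SI-4.8, some recorded projector satisfies (11). Any two such projectors are at distance less than $1/2$. Every other recorded projector is at distance more than $1/2$ from them. So exactly one is kept, which proves part 1. Part 2 follows from (8) and the definition of passing.

For the expected error, fix $\rho=Q/d$. By (4), each of the two independent factors in a summand of $\hat\Gamma(\rho)$ has second moment at most $C\lambda I$. Independence across contexts gives
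$$\mathbb E\|Z(Q/d)Q\|_F^2\le Cd(\lambda^2/k+\gamma^2).$$
By (11), and after averaging over the first groups, the expected error is at most
$$C\varepsilon^2+C\ell^2\varepsilon^4+(kp)^{-2}\le C\varepsilon^2 .\qquad∎$$

*Proof of Theorem SI-4.2.* Let $Q_j$ be the whitened projectors and $b^{(j)}$ the profiles. Then $\Gamma_\beta=\sum_j|\beta-b^{(j)}|^2Q_j$. So a passing density has $|\beta(\rho)-b^{(j)}|\le\delta/9$ for some $j$. By the proof of Lemma SI-4.8, the list has exactly one member for each $j$, and $\beta^{(j)}:=\beta(\rho_j')$ is within $\delta/20$ of $b^{(j)}$.

Condition on this list, which is independent of the $S_i''$ and $S_i'''$. Put $H_j=\frac1k\sum_i\beta^{(j)}_i\tilde\Sigma_i$ and $Z_j=\hat H_j-H_j$. As in (8), $\|Z_j\|\le\tau$ with high probability.

By (2), $\mathbb E\langle\rho_j',S_i''\rangle^2\le C$. Hence $\mathbb E\|Z_jv\|^2\le C(\lambda/k+\gamma^2)$ for every fixed unit $v$. Summing over a basis of the range of $Q_j$ or of $Q_j^\perp$ gives
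$$\mathbb E\|Q_j^\perp Z_jQ_j\|_F^2\le C\min(d_j,p-d_j)(\lambda/k+\gamma^2). \tag{12}$$

Let $(R_j)$ solve (1), and put $e_j=\langle R_j,Q_j^\perp\rangle$. We have
$$\Gamma_{\beta^{(j)}}=\frac1k\sum_i\tilde\Sigma_i^2-2H_j+|\beta^{(j)}|^2I .$$
The first and last terms contribute the same total at every feasible point. The point $(Q_j)$ is feasible, so (9) and optimality give
$$\frac{\delta^2}{2}\sum_je_j\le\sum_j\langle\Gamma_{\beta^{(j)}},R_j-Q_j\rangle=-2\sum_j\langle H_j,R_j-Q_j\rangle\le2\sum_j\langle Z_j,R_j-Q_j\rangle .$$

Since $0\preceq R_j\preceq I$, each diagonal block of $R_j-Q_j$ has trace norm $e_j$, and $\|Q_j^\perp R_jQ_j\|_F^2\le e_j$. Therefore
$$\langle Z_j,R_j-Q_j\rangle\le2\tau e_j+2\|Q_j^\perp Z_jQ_j\|_F\sqrt{e_j}.$$
Absorbing the first term and applying Cauchy–Schwarz,
$$\sum_je_j\le C\delta^{-4}\sum_j\|Q_j^\perp Z_jQ_j\|_F^2 .$$

Finally, $\|R_j-Q_j\|_F^2\le2e_j$. The projector onto the top $d_j$ eigenvectors of $R_j$ is a nearest projector of that rank, so it is within $2\sqrt{2e_j}$ of $Q_j$. Apply (12), use $\sum_j\min(d_j,p-d_j)\le2p_*$, and average over the first groups. The failure event contributes at most $p(kp)^{-2}\le\lambda/k$. The total is $C\lambda/(k\delta^4)$, as claimed. ∎
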